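\documentclass[twocolumn,authoryear]{autart}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\done}{\hspace*{\fill}$\square$}

\begin{document}
\begin{frontmatter}

\title{Smaller sound and complete symbolic models for a class of continuous-time uncertain nonlinear systems\\ via nondeterminism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cost of abstraction-based control synthesis depends on the size of the symbolic model. This work asks how many states per sampling instant a model needs in order to be sound and complete, in the sense of alternating simulation, with precision $\ve$ at all continuous times. We consider systems with $n$ states, $m<n$ bounded inputs, a Lipschitz drift, a constant input matrix, and a control interface with a quadratic Lyapunov function. Completeness refers to an arbitrarily slightly smaller convex input set. Firstly, a nondeterministic model with $O(\ve^{-n-(n-m+2)/3})$ states is constructed, which tolerates disturbances of order $\ve$. Then, it is shown that this order is optimal when the linearization at some point has controllability index two, and that deterministic models then need order $\ve^{-(2n-m)}$ states. For controllable linear and triangular systems of any index, the optimal exponent is determined to within $1/3$, and it is smaller than that of deterministic models whenever $n-m\ge2$. Thus transitions chosen by an adversary, usually seen as a source of conservatism, can make a complete model polynomially smaller.
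\end{abstract}

\end{frontmatter}

\section{Introduction}

Over the last two decades, symbolic models have become a common tool for designing controllers from temporal logic specifications \cite{Tabuada09}. A model is \emph{sound} if its controllers can be refined to the concrete system, and \emph{complete} if what the concrete system can do is also found on the model. Synthesis explores the states of the model, so one would like to know how small a model with both properties can be.

Approximately bisimilar models exist for incrementally stable systems \cite{Pola08,Girard10}, also under disturbances \cite{Pola09}, and stabilizing feedback can take the place of stability \cite{Tabuada08}. Without such properties, sound nondeterministic models are obtained by over-approximation \cite{Zamani12,Reissig17}, with margins for the behavior between samples \cite{Liu16}. Completeness is then available up to a perturbation \cite{Liu17} or under monotonicity \cite{Saoud26}. Lower bounds on the size are scarce. Rate-distortion bounds for abstractions of autonomous discrete-time systems are given in \cite{Delim25}.

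Closeness at all times is expensive. A piecewise constant output can follow all trajectories within $\ve$ only if the sampling period $\tau$ is $O(\ve)$. One step then absorbs a rounding error of order $\ve\tau$, so the uniform grids of \cite{Pola08,Girard10} have order $\ve^{-2n}$ points. The grid of \cite{Donald93} for a point mass, where $n=2m$, is coarser in the velocities and has order $\ve^{-3m}$ points. Yu and Dimarogonas \cite{Yu21} obtain closeness at all times with a lattice of spacing proportional to $\ve$, by connecting it to the concrete system with a control interface. However, their deterministic abstract system keeps a continuous state and only quantizes its output. This leaves open how much of the hidden state a finite model has to store.

This paper investigates that question for the systems with constant input matrix for which \cite{Yu21} constructs an interface. The drift is assumed to be Lipschitz, and size is the number of states per sampling instant. The main contributions are the following, where $d=n-m$.
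\begin{itemize}
\item[i)] We construct a sound and complete nondeterministic model with $O(\ve^{-n-(d+2)/3})$ states, and smaller ones for triangular systems (Theorem \ref{thm:up}). The cells are overlapping balls with coarsely quantized centers and finely quantized radii.
\item[ii)] Under a rank condition, we prove a lower bound for models with arbitrary cells, transitions and interfaces (Theorem \ref{thm:low}). It matches i) up to a constant factor for controllability index two. For triangular systems of higher index, a gap smaller than $1/3$ remains in the exponent.
\item[iii)] Under the same condition and for $d\ge2$, every deterministic model is larger than the model in i) by a power of $1/\ve$ (Theorem \ref{thm:det}).
\end{itemize}

The interface follows \cite{Girard09,Yu21}, and the relations are approximate alternating simulations \cite{Alur98,Pola09}. The construction has a probabilistic ancestor: in Markov chain approximations \cite{Kushner01}, unbiased rounding errors accumulate through their squares. Here the same effect is obtained in the worst case. Covering a relation by products of sets is the basic idea of communication complexity \cite{Kushilevitz97}, and envelopes of quadratics are used in max-plus methods \cite{Fleming00}. To our knowledge, the resulting bounds and the separation in iii) are new.

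The paper is organized as follows. Section 2 contains preliminaries. The construction and the lower bounds are presented in Section 3. Section 4 applies them to incrementally quadratic systems, Section 5 gives two examples, and Section 6 concludes.

\section{Preliminaries}

\subsection{Notation}

The Euclidean norm, inner product and closed unit ball are $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\mathbb B$. The fractional part of $t$ is $\{t\}$. Cubes are parallel to the axes, and $i\Omega$ is the cube $\Omega$ dilated by the factor $i$ about its center. Let $[\R^m]_\eta=(2\eta/\sqrt m)\mathbb Z^m$, so that every point of $\R^m$ is within $\eta$ of this lattice.

Positive constants $c,C$ and those in $O(\cdot)$ depend only on the problem data. In each main proof a large parameter $\Gamma$ is fixed first, and $\ve$ is then taken small. Constants depend on $\Gamma$ only in the final counts.

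\subsection{System properties}

Consider the concrete system
\begin{equation}\label{cs}
\Sigma:\quad \dot x=f(t,x)+Bu+w,
\end{equation}
with state and output $x\in\R^n$, input $u\in U\subset\R^m$ and disturbance $w$. The matrix $B$ has rank $m$, with $1\le m<n$, and $d:=n-m$. The map $f$ is piecewise continuous in $t$. On bounded sets it is bounded and Lipschitz in $x$, uniformly in $t$. The set $U$ is compact.

Fix a compact workspace $X\subset\R^n$ and a compact convex set $U'\subset\mathrm{int}(U)$, both with nonempty interior. A \emph{reference} is a trajectory of (\ref{cs}) that stays in $X$, has $w=0$, and has a measurable input with values in $U'$.

\begin{assumption}\label{a1}
There exist $P=P^T\succ0$, $L$ and $\alpha>0$ such that, for all $t,x,x'$ and $\delta=x-x'$,
\[
\delta^TP\big(f(t,x)-f(t,x')+BL\delta\big)\le-\alpha\,\delta^TP\delta .
\]
\end{assumption}

That is, the interface $u=v+L(x-x')$ has a quadratic Lyapunov function.

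\begin{definition}\label{flag}
A \emph{flag} of $\Sigma$ is a chain of subspaces $\mathrm{im}B=\mathcal V_1\subsetneq\dots\subsetneq\mathcal V_s=\R^n$ such that, for $j<s$ and all $t$,
\[
x-x'\in\mathcal V_j\ \Rightarrow\ f(t,x)-f(t,x')\in\mathcal V_{j+1}.
\]
With $d_j=\dim\mathcal V_j-\dim\mathcal V_{j-1}$ and $d_1=m$, let
\[
\beta:=\sum_{j=2}^s\frac{d_j}{2j-1},\qquad \beta_{\det}:=\sum_{j=2}^s\frac{d_j}{j-1}.
\]
\end{definition}

Every system has the trivial flag $\mathrm{im}B\subset\R^n$, for which $s=2$, $\beta=d/3$ and $\beta_{\det}=d$. If $f=Ax$ with $(A,B)$ controllable, the spaces $\mathrm{im}[B,\dots,A^{j-1}B]$ form a flag.

A flag is fixed from now on. Linear changes of coordinates affect only constants. We therefore write $x=(x_1,\dots,x_s)$ with $x_j\in\R^{d_j}$, where $\mathcal V_j$ consists of the first $j$ blocks. Under Assumption \ref{a1} we also arrange $P=I$. Then $Bu=(B_1u,0)$ with $B_1$ invertible, and for $j\ge2$ the block $f_j$ depends only on $t,x_{j-1},\dots,x_s$. Put $z=(x_2,\dots,x_s)$ and $g=(f_2,\dots,f_s)$. Taking $\delta=(0,z-z')$ in Assumption \ref{a1} gives
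\begin{equation}\label{contr}
\langle z-z',g(t,x_1,z)-g(t,x_1,z')\rangle\le-\alpha\|z-z'\|^2 .
\end{equation}

The lower bounds use the following rank condition, which holds for the above flag of a controllable linear system.

\begin{assumption}\label{a2}
For some $x^0\in\mathrm{int}(X)$, the Jacobian $\partial f/\partial x$ is continuous near $(0,x^0)$, and
$\mathcal V_{j+1}=\mathcal V_j+\frac{\partial f}{\partial x}(0,x^0)\mathcal V_j$ for all $j<s$.
\end{assumption}

Fix $v^0\in\mathrm{int}(U')$, and let $\varphi_{t,t'}$ be the flow of (\ref{cs}) from time $t$ to time $t'$ with $u=v^0$ and $w=0$.

\begin{lemma}\label{reach}
Under Assumption \ref{a2}, there exist a cube $\Omega$ and $T,c_0>0$ such that the following holds for $x\in4\Omega$ and $0\le t<t+\ell\le T$. If $\|h_j\|\le c_0\ell^j$ for all $j$, then some reference on $[t,t+\ell]$ joins $x$ to $\varphi_{t,t+\ell}(x)+h$.
\end{lemma}

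\textbf{Proof:} Center $\Omega$ at $x^0$. Consider the deviation from the flow caused by an input $v^0+u$. Divide time by $\ell$ and block $j$ of the deviation by $\ell^j$. As $\Omega$ and $T$ shrink, the rescaled equations converge uniformly on bounded sets to
\[
\dot e_1=B_1u,\qquad \dot e_j=\frac{\partial f_j}{\partial x_{j-1}}(0,x^0)\,e_{j-1}.
\]
The matrices here are onto, so this system is controllable. Choose continuous inputs $u_e$, linear in $e$, that steer it from $0$ to $e$ in unit time. On a small ball $\|e\|\le c$, the input $v^0+u_e$ takes values in $U'$. For small $\Omega$ and $T$, the true trajectory stays in $X$, and its rescaled endpoint is continuous in $e$ and within $c/2$ of $e$. By Brouwer's theorem these endpoints cover $(c/2)\mathbb B$. Take $c_0=c/(2s)$. \done

We decrease $T$ so that $T\le1$ and, within $[0,T]$, the flow maps $i\Omega$ into $(i+1)\Omega$ for $i\le3$, forward and backward.

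\begin{lemma}\label{lusin}
Let $\Theta$ be a cube, $\mathcal Z\subset\R^n$ a coordinate subspace, and $\varrho>0$ less than half the side of $\Omega$. Let $\phi$ be a bounded measurable vector-valued function on $2\Omega\times\Theta$ with
\[
\int_{\Omega\times\Theta}\|\phi(x+h,\theta)-\phi(x,\theta)\|\le\gamma\varrho,\quad\forall h\in\mathcal Z\cap\varrho\mathbb B .
\]
Then, outside a subset of $\Omega\times\Theta$ of measure at most $C\gamma$,
\[
\|\phi(x,\theta)-\phi(x',\theta)\|\le\tfrac14(\|x-x'\|+\varrho)\quad\text{if }x-x'\in\mathcal Z .
\]
\end{lemma}

\textbf{Proof:} Let $\bar\phi$ be the mollification of $\phi$ along $\mathcal Z$ at radius $\varrho$. The $L^1$ norms of $\phi-\bar\phi$ and $\nabla_{\mathcal Z}\bar\phi$ are at most $\gamma\varrho$ and $C\gamma$. On each slice of $\Omega$ parallel to $\mathcal Z$, the pointwise Sobolev inequality \cite{Hajlasz96} gives
\[
\|\bar\phi(x)-\bar\phi(x')\|\le C\|x-x'\|\,(\mathcal M(x)+\mathcal M(x')),
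\]
where $\mathcal M$ is the Hardy--Littlewood maximal function of $\|\nabla_{\mathcal Z}\bar\phi\|$ on that slice. Remove the points where $\|\phi-\bar\phi\|>\varrho/8$ or $\mathcal M>1/(8C)$. Their measure is $O(\gamma)$ by Markov's inequality and the weak $L^1$ bound for $\mathcal M$. \done

\section{Main results}

\subsection{Sound and complete symbolic models}

\begin{definition}
A \emph{symbolic model} $S$ consists of a period $\tau>0$ and finite state sets $Q_k$, $k\ge0$, attached to the times $t_k=k\tau$. Each $q\in Q_k$ has an output $y(q)\in\R^n$ and a possibly empty set of \emph{actions}. An action is a nonempty subset of $Q_{k+1}$, whose elements are its \emph{successors}. The model is \emph{deterministic} if every action has one successor. Its \emph{size} is $|S|=\sup_k|Q_k|$.
\end{definition}

The controller selects an action and an adversary selects the successor. Like $\Sigma$, the model may vary with time.

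\begin{definition}\label{model}
$S$ is an \emph{$(\ve,\tilde\ve)$-model} of $\Sigma$ if there exist closed sets $C_q,D_q\subset y(q)+\ve\mathbb B$ with the following properties.
\begin{itemize}
\item[i)] Every $x\in X$ lies in $C_q\cap D_q$ for some $q\in Q_0$.
\item[ii)] \emph{(Soundness)} Let $q\in Q_k$, $x\in C_q$, and let an action at $q$ be given. There is an input $u:[t_k,t_{k+1}]\to U$ such that, for all $\|w\|_\infty\le\tilde\ve$, the trajectory from $x$ stays in $y(q)+\ve\mathbb B$ and ends in $C_{q'}$ for some successor $q'$.
\item[iii)] \emph{(Completeness)} Let $q\in Q_k$. Every reference on $[t_k,t]$, $t\le t_{k+1}$, that starts in $D_q$ stays in $y(q)+\ve\mathbb B$. If $t=t_{k+1}$, there is an action at $q$ such that the reference ends in $D_{q'}$ for all its successors $q'$.
\end{itemize}
\end{definition}

\begin{remark}
Items ii) and iii) are approximate alternating simulations in the two directions, with closeness required at all times. Suppose that a reference satisfies a specification with margin $2\ve$. By iii), the controller can keep every play of $S$ within $\ve$ of it, so the finite game for the specification tightened by $\ve$ can be won. By ii), every winning strategy yields a controller for the disturbed system.
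\end{remark}

\subsection{Construction of symbolic models}

Let $z$ be the concrete state, $z'$ the reference, and $a$ the center of the current cell. Then
\[
\|z-a\|^2+\|z'-a\|^2=\tfrac12\|z-z'\|^2+2\big\|\tfrac{z+z'}2-a\big\|^2 .
\]
Near the midpoint, rounding $a$ changes the sum only to second order, although it changes each term to first order. The model will store one number $r$ that records how the sum is shared. The controller describes $z'$ roughly by its action, and the concrete state determines the successor. The next lemma shows that a bounded number of successors suffices.

\begin{lemma}\label{round}
Let $\Lambda=\prod_{l=1}^d\Lambda_l$, where $\Lambda_l$ is a translate of $\sigma_{(l)}\mathbb Z$ at distance $\delta_l$ from $0$. Let $\lambda=\sqrt d\max_l\sigma_{(l)}$, $\rho\ge24\lambda$ and $\bar r=220\lambda\rho$. There is a set $\mathcal E\subset\Lambda\cap22\lambda\mathbb B$, of cardinality bounded in terms of $d$, with the following property.

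Let $\zeta\in2\rho\mathbb B$, and let $Z\subset2\rho\mathbb B$ be a nonempty compact subset of a box with sides $\sigma_{(l)}$. Put
\[
\phi(e)=\|\zeta-e\|^2,\qquad\psi(e)=\max_{\omega\in Z}\|\omega-e\|^2 .
\]
If $\phi(0)\le R+r$ and $\psi(0)\le R-r$ with $|r|\le\bar r$, then some $e\in\mathcal E$ and $|r'|\le\bar r$ satisfy $\phi(e)\le R'+r'$ and $\psi(e)\le R'-r'$, where
\[
R'=R+4\textstyle\sum_l\sigma_{(l)}\delta_l .
\]
\end{lemma}

\textbf{Proof:} Let $\mathcal E$ consist of the corners of a lattice cell containing $0$, and of a lattice point nearest to $20\lambda\nu$ for each $\nu$ in a fixed finite $1/20$-net of the unit sphere. It suffices to find $e\in\mathcal E$ with
\begin{equation}\label{goal}
\phi(e)+\psi(e)\le2R',\quad\max\{\phi(e),\psi(e)\}\le R'+\bar r .
\end{equation}
Let $\zeta'\in Z$ have maximal norm and put $\bar\zeta=(\zeta+\zeta')/2$. Then
\begin{equation}\label{inc}
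\begin{aligned}
\phi(e)-\phi(0)&=\|e\|^2-2\langle\zeta,e\rangle,\\
\psi(e)-\psi(0)&\le\|e\|^2-2\langle\zeta',e\rangle+2\textstyle\sum_l\sigma_{(l)}|e_l| .
\end{aligned}
\end{equation}
On $\mathcal E$, each increment is at most $22\lambda(24\lambda+4\rho)\le\bar r/2$. Their sum is at most
\begin{equation}\label{sum}
\textstyle\sum_l\big(2e_l^2+2\sigma_{(l)}|e_l|-4\bar\zeta_le_l\big).
\end{equation}

\emph{Case 1: $\max\{\phi(0),\psi(0)\}\le R+\bar r/2$.} The second condition in (\ref{goal}) holds on all of $\mathcal E$. Choose a corner as follows. If $|\bar\zeta_l|\le\sigma_{(l)}$, take $|e_l|=\delta_l\le\sigma_{(l)}/2$, so that term $l$ of (\ref{sum}) is at most $7\sigma_{(l)}\delta_l$. Otherwise take $e_l$ with $\bar\zeta_le_l\ge0$, so that this term is nonpositive. The first condition follows.

\emph{Case 2: one vector $\zeta^+\in\{\zeta,\zeta'\}$ has squared norm above $R+\bar r/2$.} The other one, $\zeta^-$, has squared norm below $R-\bar r/2$. Thus
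\[
\langle\zeta^+,\bar\zeta\rangle=\|\bar\zeta\|^2+\tfrac14(\|\zeta^+\|^2-\|\zeta^-\|^2)\ge55\lambda\rho .
\]
Hence $\zeta^+$ and $\bar\zeta$ make an acute angle, and both have norm at least $27\lambda$. Choose $e\in\mathcal E$ within $2\lambda$ of $20\lambda\nu$, where $\nu$ is their unit bisector. Then $\langle\zeta^+,e\rangle\ge\|\zeta^+\|\|e\|/2$ and $\langle\bar\zeta,e\rangle\ge\|\bar\zeta\|\|e\|/2$. By (\ref{inc}) and (\ref{sum}), neither $\phi+\psi$ nor the function belonging to $\zeta^+$ increases. The other function stays below $R$, and (\ref{goal}) holds. \done

\begin{theorem}\label{thm:up}
Suppose Assumption \ref{a1} holds. There exist $c,C>0$ such that, for all small $\ve$, $\Sigma$ has an $(\ve,c\ve)$-model with
\[
|S|\le C\,\ve^{-\left(n+\beta+1-\frac1{2s-1}\right)} .
\]
Each state has $O(\ve^{-\beta})$ actions, and each action has $O(1)$ successors. In particular, the trivial flag gives $|S|=O(\ve^{-n-(d+2)/3})$.
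\end{theorem}

\textbf{Proof:} Choose $\mu>0$ with $U'+2\mu\mathbb B\subset U$. Put
\[
\rho=\frac\ve2,\quad\tau=\tilde\ve=\frac\rho\Gamma,\quad\eta=\tau\min\Big\{1,\frac{\mu}{3\|B_1^{-1}\|}\Big\}.
\]
For $j\ge2$, let $\ell_j$ be $\tau^{2/(2j-1)}$ rounded up to a multiple of $\tau$, and let $\sigma_j=\ell_j^j$. As $\ve\to0$,
\begin{equation}\label{scales}
\sigma_j\ell_j^{j-1}=\frac{\sigma_j^2}{\ell_j}=O(\tau^2),\quad\frac{\sigma_j}\rho\to0,\quad\frac\rho{\ell_j^{j-1}}\to0 .
\end{equation}
The largest spacing is $\sigma_s$. Let $\bar r=220\sqrt d\,\sigma_s\rho$.

\emph{Step 1: moving lattices.} For $j\ge2$ define the norm
\[
\|x\|_j=\max_i\|x_i\|/\ell_j^{\min\{i,j-1\}} .
\]
The \emph{$j$-epochs} are the intervals $[N\ell_j,(N+1)\ell_j[$ with integer $N\ge0$. A \emph{$j$-frame} is a solution of $\dot b=f(t,b)$ on a $j$-epoch that starts at a point of $X+2\mathbb B$ in the lattice $\prod_in^{-1/2}\ell_j^{\min\{i,j-1\}}\mathbb Z^{d_i}$.

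Since $f_i$ depends only on the blocks from $i-1$ on, $f$ has Lipschitz constant $O(1/\ell_j)$ in $\|\cdot\|_j$. Also $\|Bu+w\|_j=O(1/\ell_j)$ for $u\in U$ and $\|w\|\le\tau$. Say that $b$ \emph{fits} $x$ at time $t$ if
\[
\|x-b(t)\|_j\le2\exp(M\{t/\ell_j\}).
\]
For a large constant $M$, Gronwall's inequality gives two facts. A frame that fits a trajectory continues to fit it until its epoch ends. Moreover, at any time, only $O(1)$ frames lie in a given $\|\cdot\|_j$-ball of bounded radius, because their starting points lie in such a ball.

A tuple $\mathbf b=(b^2,\dots,b^s)$ of frames, one for each $j$, defines the lattice
\[
\Lambda_{\mathbf b}(t)=\textstyle\prod_{j=2}^s\big(b^j_j(t)+\sigma_j\mathbb Z^{d_j}\big).
\]

\emph{Step 2: states.} Let $Q_k$ consist of the tuples $q=(p,\mathbf b,a,r)$, where $\mathbf b$ is a tuple of frames for the epochs containing $t_k$ and
\[
p\in[\R^m]_\eta,\quad a\in\Lambda_{\mathbf b}(t_k),\quad r\in\tau^3\mathbb Z\cap[-\bar r,\bar r].
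\]
The output is $y(q)=(p,a)$. We require $y(q)\in X+\mathbb B$ and $\|y(q)-b^j(t_k)\|_j\le3\exp(M)$ for all $j$. Put
\[
R_k=\rho^2-2\textstyle\sum_{j\ge2}d_j\sigma_j^2\{t_k/\ell_j\}.
\]
Let $C_q$ be the set of $x=(x_1,z)$ such that all frames of $q$ fit $x$ at $t_k$,
\[
\|x_1-p\|\le\eta\quad\text{and}\quad\|z-a\|^2\le R_k+r .
\]
Define $D_q$ in the same way with $R_k-r$. By (\ref{scales}), $R_k\pm r\in[\rho^2/2,2\rho^2]$. Hence, during one step, a trajectory from $C_q\cup D_q$ stays within $\sqrt2\rho+O(\tau)\le\ve$ of $y(q)$. Item i) of Definition \ref{model} holds with nearest frames, nearest $p$ and $a$, and $r=0$.

\emph{Step 3: one step of the dynamics.} All integrals in this proof are over $[t_k,t_{k+1}]$. Let $\hat a=a+\int g(t,p,a)\,dt$. A trajectory from $(x_1,z)\in C_q\cup D_q$ ends at a point $(x_1^+,z^+)$ with $z^+=z+\int g(t,p,z)\,dt+O(\tau^2)$. By (\ref{contr}),
\[
\|z^+-\hat a\|^2\le(1-2\alpha\tau)\|z-a\|^2+O(\rho\tau^2).
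\]
Put $R=R_k-\alpha\tau\rho^2/2$. Since $\rho=\Gamma\tau$, for large $\Gamma$ we get
\begin{equation}\label{shrink}
\|z^+-\hat a\|^2\le\begin{cases}R+r&\text{from }C_q,\\ R-r&\text{from }D_q.\end{cases}
\end{equation}

Only states with $D_q\cap X\ne\emptyset$ will have actions, so let $q$ be one. Define $\mathbf b'$ by keeping every frame whose epoch contains $t_{k+1}$. Each other frame is \emph{renewed}, that is, replaced by one that starts at $t_{k+1}$ within $\|\cdot\|_j$-distance $1$ of $y(q)$. By Step 1 and (\ref{scales}), all frames of $\mathbf b'$ fit $(x_1^+,z^+)$.

Consider Lemma \ref{round} for $\Lambda=\Lambda_{\mathbf b'}(t_{k+1})-\hat a$. If frame $j$ is kept, the distances $\delta_l$ in block $j$ are at most
\[
\textstyle\int\|f_j(t,y(q))-f_j(t,b^j(t))\|\,dt=O(\tau\ell_j^{j-1}).
\]
This block then adds $O(\tau^3)$ to $R'$. If frame $j$ is renewed, it adds at most $2d_j\sigma_j^2$. On the other hand,
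\[
R_{k+1}=R_k-O(\tau^3)+2\textstyle\sum_{j\text{ renewed}}d_j\sigma_j^2 .
\]
As $R_k-R=\alpha\Gamma^2\tau^3/2$, a large $\Gamma$ ensures
\begin{equation}\label{budget}
R'\le R_{k+1}-\tau^3 .
\end{equation}

\emph{Step 4: actions.} An action is specified by a pair $(p',Z)$. The point $p'\in[\R^m]_\eta$ must satisfy
\begin{equation}\label{vdef}
v:=\frac{B_1^{-1}}\tau\Big(p'-p-\int f_1(t,y(q))\,dt\Big)\in U'+\mu\mathbb B .
\end{equation}
The set $Z$ is a nonempty intersection of the ball $\sqrt{R-r}\,\mathbb B$ with a closed cell of $\prod_j\sigma_j\mathbb Z^{d_j}$. For each $e\in\mathcal E$, the action has the successor $(p',\mathbf b',\hat a+e,r_e)$. Here $r_e$ is the largest element of $\tau^3\mathbb Z\cap[-\bar r,\bar r]$ with
\begin{equation}\label{succ}
\max_{\omega\in Z}\|\omega-e\|^2\le R_{k+1}-r_e,
\end{equation}
and $e$ is omitted if there is none. These tuples belong to $Q_{k+1}$ by (\ref{scales}), since their outputs are within $O(\rho)$ of a point of $D_q\cap X$.

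Let $\|\zeta\|^2\le R+r$. Take $e$ and $r'$ from Lemma \ref{round}, and round $r'$ toward zero to a multiple of $\tau^3$. By (\ref{budget}), $r_e$ exists and
\begin{equation}\label{cover}
\|\zeta-e\|^2\le R_{k+1}+r_e .
\end{equation}
The choice $\zeta=0$ shows that the action is nonempty.

\emph{Step 5: soundness.} From $x\in C_q$, apply the interface
\[
u=v-\tau^{-1}B_1^{-1}(x_1(t_k)-p),
\]
held constant over the step. It is admissible because $\|u-v\|\le\mu/3$. It gives $\|x_1^+-p'\|=O(\rho\tau)\le\eta$. By (\ref{shrink}), we may use (\ref{cover}) with $\zeta=z^+-\hat a$. Thus the endpoint lies in $C_{q'}$ for a successor $q'$.

\emph{Step 6: completeness.} Consider a reference on $[t_k,t_{k+1}]$ from $D_q$. Let $p'$ be a lattice point nearest to $x_1^+$. The mean of the reference input lies in $U'$, and it differs from $v$ in (\ref{vdef}) by at most $2\mu/3+O(\rho)$. So $p'$ is allowed. By (\ref{shrink}), some allowed $Z$ contains $z^+-\hat a$. By (\ref{succ}), the reference ends in $D_{q'}$ for every successor $q'$ of $(p',Z)$.

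\emph{Step 7: counting.} Cover $X+\mathbb B$ by $O(\ve^{-n})$ cubes of side $\rho$. For outputs in one cube, there are $O(1)$ choices of $p$ and, by Step 1, of $\mathbf b$. The number of choices of $a$ is of order $\prod_j(\rho/\sigma_j)^{d_j}=O(\ve^{-\beta})$, and that of $r$ is of order $\bar r/\tau^3=O(\ve^{-1+1/(2s-1)})$. At each state there are $O(1)$ choices of $p'$ and $O(\ve^{-\beta})$ choices of $Z$. \done

\begin{remark}\label{auto}
If $f$ does not depend on $t$ and $s=2$, the construction repeats every $\ell_2/\tau=O(\ve^{-1/3})$ steps. It is then a time-invariant finite system with $O(\ve^{-n-1-d/3})$ states in total.
\end{remark}

\subsection{Lower bounds on the size}

In this subsection Assumption \ref{a2} holds, Assumption \ref{a1} is not needed, and $S$ is any $(\ve,0)$-model with $\ve$ small.

Firstly, $\tau=O(\ve)$. Indeed, for $\ell=\min\{\tau,T\}$, Lemma \ref{reach} gives two references from $x^0$ whose endpoints are $c_0\ell$ apart. Both endpoints are within $\ve$ of one output, so $c_0\ell\le2\ve$.

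Call $q$ \emph{related} to $x$ if $x\in D_q$ and $C_q\neq\emptyset$. For $\theta\in\R^d$ define the support function
\[
H_q(\theta)=\max\{\langle\theta,z\rangle:(x_1,z)\in C_q\}.
\]
Let $\kappa$ be a Lipschitz constant of $f$ on $X+\mathbb B$.

\begin{lemma}\label{mono}
Let $q\in Q_k$ be related to $x=(x_1,z)$, and let a reference on $[t_k,t_{k+1}]$ join $x$ to $x^+=(x_1^+,z^+)$. Take the action provided by completeness. For each $\theta$, it has a successor $q'$ related to $x^+$ with
\[
H_{q'}(\theta)-\langle\theta,z^+\rangle\ge H_q(\theta)-\langle\theta,z\rangle-2\kappa\ve\tau\|\theta\| .
\]
\end{lemma}

\textbf{Proof:} Apply soundness from a point of $C_q$ attaining $H_q(\theta)$. The resulting trajectory stays within $2\ve$ of the reference. The input does not enter $\dot z$, so the difference of their $z$-components changes by at most $2\kappa\ve\tau$. Let $q'$ be a successor such that the trajectory ends in $C_{q'}$. \done

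\begin{theorem}\label{thm:low}
Suppose Assumption \ref{a2} holds. There exists $c>0$ such that, for all small $\ve$, every $(\ve,0)$-model satisfies
\[
|S|\ge c\,\ve^{-(n+\beta+2/3)} .
\]
\end{theorem}

\textbf{Proof:} Let $t_k\le T$. Every $x\in3\Omega$ is the endpoint at $t_k$ of a reference starting at time $0$. By Lemma \ref{mono}, some $q\in Q_k$ is related to $x$. Define
\[
F_k(x,\theta)=\max_{q\in Q_k\text{ related to }x}H_q(\theta)-\langle\theta,z\rangle .
\]
As a function of $\theta$, this is the support function of a subset of $2\ve\mathbb B$. It is thus convex and $2\ve$-Lipschitz.

\emph{Step 1: $F_k$ varies slowly on average.} Put $\Theta'=[1,3]^d$ and $I_k=\int_{2\Omega\times\Theta'}F_k=O(\ve)$. Let $\ell=N\tau\le t_k$, and let $\Psi=\varphi_{t_k,t_{k-N}}$ be the backward flow. By Lemma \ref{mono}, for a suitable constant $C_1$, the function
\[
G(x,\theta)=F_k(x,\theta)-F_{k-N}(\Psi(x),\theta)+C_1\ve\ell
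\]
is nonnegative on $2\Omega\times\Theta'$. If $x\in\Omega$ and $\|h_j\|\le c_0\ell^j$ for all $j$, a reference also joins $\Psi(x)$ to $x+h$. Hence $F_k(x,\theta)-F_k(x+h,\theta)\le G(x,\theta)$. For small $\ell$ the two points can be exchanged, which gives
\begin{equation}\label{osc}
|F_k(x+h,\theta)-F_k(x,\theta)|\le G(x,\theta)+G(x+h,\theta).
\end{equation}
The map $\Psi$ moves points by $O(\ell)$ and has Jacobian determinant $1+O(\ell)$. Therefore
\[
0\le\textstyle\int_{2\Omega\times\Theta'}G\le I_k-I_{k-N}+O(\ve\ell).
\]
By telescoping, the average of the right side over $t_k\in[T/2,T]$ is $O(\ve\ell)$.

Let $\ell_*$ and $\ell_j$, $2\le j\le s$, now denote $\Gamma\ve$ and $\Gamma\ve^{2/(2j-1)}$, rounded up to multiples of $\tau$. Since $G\ge0$, there is one $k$ for which $\int G=O(\ve\ell)$ at all these $s$ values of $\ell$. Fix this $k$ and write $F=F_k$. By (\ref{osc}), for these $\ell$ and the corresponding $h$,
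\begin{equation}\label{slowF}
\textstyle\int_{\Omega\times\Theta'}|F(x+h,\theta)-F(x,\theta)|=O(\ve\ell).
\end{equation}

\emph{Step 2: its gradient varies slowly.} Let $J=\nabla_\theta F$, defined almost everywhere, and $\Theta=[1,2]^d$. For a convex $2\ve$-Lipschitz function $\chi$ of one variable and $0<\xi\le1$,
\[
0\le\frac{\chi(\theta+\xi)-\chi(\theta)}\xi-\chi'(\theta)\le\chi'(\theta+\xi)-\chi'(\theta).
\]
The right side has integral at most $4\ve\xi$ over $[1,2]$. Replace each component of $J$ by its difference quotient with $\xi=\sqrt\ell$, and use (\ref{slowF}). This gives
\begin{equation}\label{slowJ}
\textstyle\int_{\Omega\times\Theta}\|J(x+h,\theta)-J(x,\theta)\|=O(\ve\sqrt\ell).
\end{equation}

Let $\mathcal Z_j$ be the subspace formed by blocks $2,\dots,j$. Put $\varrho_j=c_0\ell_j^j$ and $\varrho_*=c_0\ell_*^2$. Every $h\in\mathcal Z_j\cap\varrho_j\mathbb B$ is allowed for $\ell=\ell_j$, and every $h\in\mathcal Z_2\cap\varrho_*\mathbb B$ for $\ell=\ell_*$. Moreover,
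\[
\ve\sqrt{\ell_j}=O(\varrho_j/\Gamma),\qquad\ve\ell_*=O(\varrho_*/\Gamma).
\]
Apply Lemma \ref{lusin} to (\ref{slowF}) and (\ref{slowJ}) with $\Gamma$ large. By Fubini's theorem, there exist $\theta\in\Theta$ and a set $\Omega'\subset\Omega$ of at least half the measure of $\Omega$, on which $J(\cdot,\theta)$ exists and
\begin{align}
\|J(x,\theta)-J(x',\theta)\|&\le\tfrac14(\|x-x'\|+\varrho_j),\label{lipJ}\\
|F(x,\theta)-F(x',\theta)|&\le\tfrac14(\|x-x'\|+\varrho_*).\label{lipF}
\end{align}
Here (\ref{lipJ}) holds if $x-x'\in\mathcal Z_j$, and (\ref{lipF}) if $x-x'\in\mathcal Z_2$.

\emph{Step 3: each state serves a small set.} Let $\Omega_q$ be the set of $x\in\Omega'$ at which $q$ attains the maximum defining $F(x,\theta)$. For such $x$, the convex function $H_q-\langle\cdot,z\rangle$ touches $F(x,\cdot)$ from below at $\theta$. It is therefore differentiable there, and
\[
\nabla H_q(\theta)=z+J(x,\theta),\quad H_q(\theta)=\langle\theta,z\rangle+F(x,\theta).
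\]
Let $x,x'\in\Omega_q$. If $x-x'\in\mathcal Z_j$, the first identity and (\ref{lipJ}) give $\|x-x'\|\le\varrho_j/3$. If $x$ and $x'$ differ only in the first coordinate of block $2$, the second identity and (\ref{lipF}) give $\|x-x'\|\le\varrho_*/3$, because $\theta_1\ge1$. Also $\|x_1-x_1'\|\le2\ve$ always.

Integrate first over that coordinate, then over the rest of block $2$, then over blocks $3,\dots,s$, and finally over block $1$. The measure of $\Omega_q$ is at most
\[
C\ve^m\,\frac{\varrho_*}{\varrho_2}\prod_{j=2}^s\varrho_j^{d_j}=O\big(\ve^{n+\beta+2/3}\big).
\]
The sets $\Omega_q$, $q\in Q_k$, cover $\Omega'$, which proves the claim. \done

In a deterministic model, the successor in Lemma \ref{mono} is the same for all $\theta$. This forces more states.

\begin{theorem}\label{thm:det}
Suppose Assumption \ref{a2} holds. There exists $c>0$ such that, for all small $\ve$, every deterministic $(\ve,0)$-model satisfies
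\[
|S|\ge c\,\ve^{-(n+\beta_{\det})} .
\]
If $d\ge2$, this exponent is strictly larger than the one in Theorem \ref{thm:up}.
\end{theorem}

\textbf{Proof:} Let $z_q$ be the center of the smallest coordinate box containing the $z$-projection of $C_q$. A reference $x(\cdot)$ generates, step by step, related states $q_k$. Apply Lemma \ref{mono} with $\theta$ equal to each coordinate vector and its negative. Each sequence $H_{q_k}(\theta)-\langle\theta,z(t_k)\rangle$ is bounded by $2\ve$ in absolute value and decreases by at most $2\kappa\ve\tau$ per step. Hence
\[
o_k:=z_{q_k}-z(t_k)
\]
has norm $O(\ve)$ and total variation $O(\ve)$ on $[0,T]$.

Let $\ell_j$ now denote $\Gamma\ve^{1/(j-1)}$ rounded up to a multiple of $\tau$, and put $\varrho_j=c_0\ell_j^j\ge c_0\Gamma\ve\ell_j$. Fix a target $\bar x(t)=\varphi_{0,t}(\bar x(0))$ with $\bar x(0)\in\Omega$. We build a reference from $\bar x(0)$ in consecutive phases, using the discrepancy
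\[
\Delta=x(t_k)+(0,o_k)-\bar x(t_k)
\]
at the start of each phase. If $\|\Delta_j\|>\varrho_j$ for some $j\ge2$, the phase has duration $\ell_j$. It uses Lemma \ref{reach} with $h_j=-\varrho_j\Delta_j/\|\Delta_j\|$ and all other blocks of $h$ zero. Otherwise the phase is \emph{idle}: it is one step with input $v^0$, and $h=0$. No phase is started at or after time $T/2$.

Let $\Phi=\sum_{j\ge1}\|\Delta_j\|$. A phase of duration $\ell$ from $t_k$ to $t_{k'}$ changes $\Phi$ by at most
\[
-\|h\|+C\|o_{k'}-o_k\|+C\ell(\Phi+\ve).
\]
Gronwall's inequality gives $\Phi=O(\ve)$, so every phase starts in $4\Omega$. Summing over the phases then gives $\sum\|h\|=O(\ve)$. Thus the phases that are not idle have total duration $O(1/\Gamma)$. For large $\Gamma$, there are at least $T/(4\tau)$ idle steps.

At an idle step, $\bar x(t_k)$ belongs to the set $\Pi_k$ of points $x$ that satisfy, for some $q\in Q_k$,
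\[
\|x_1-y_1(q)\|\le C\ve,\quad\|x_j-(z_q)_j\|\le\varrho_j\ \ (j\ge2).
\]
This set does not depend on the target, and its measure is $O(|Q_k|\,\ve^{n+\beta_{\det}})$. Integrate the number of idle steps over $\bar x(0)\in\Omega$. The flow is bi-Lipschitz, so some $\Pi_k$ has measure at least $c$. This proves the bound.

Finally, consider $\beta_{\det}-\beta-1+\frac1{2s-1}$. It equals $\frac23(d-1)$ for $s=2$. It is at least $\frac23+\frac3{10}-\frac45>0$ for $s=3$, and at least $\frac23+\frac3{10}+\frac4{21}-1>0$ for $s\ge4$. \done

\section{Incrementally quadratic nonlinear systems}

This section applies the results to the class considered in \cite{Yu21},
\[
\Sigma_1:\quad\dot x=Ax+Bu+E\pi+w,\quad\pi=\mathsf p(t,\mathsf Cx+\mathsf D\pi).
\]
We assume that the second equation defines $\pi=\pi(t,x)$, and that $B$ and $f=Ax+E\pi$ are as in Section 2.2. A symmetric matrix $\mathsf M$ is an \emph{incremental multiplier} for $\mathsf p$ if its quadratic form is nonnegative on all vectors $(\xi-\xi',\mathsf p(t,\xi)-\mathsf p(t,\xi'))$ \cite{Acikmese11}. The following is the matrix condition used in \cite{Yu21}.

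\begin{assumption}\label{a3}
There exist $P=P^T\succ0$, $L$, $\alpha>0$ and an incremental multiplier $\mathsf M$ such that, with $A_c=A+BL$,
\[
\begin{aligned}
&\begin{bmatrix}PA_c+A_c^TP+2\alpha P&PE\\E^TP&0\end{bmatrix}\\
&\qquad+\begin{bmatrix}\mathsf C&\mathsf D\\0&I\end{bmatrix}^T\mathsf M\begin{bmatrix}\mathsf C&\mathsf D\\0&I\end{bmatrix}\preceq0 .
\end{aligned}
\]
\end{assumption}

\begin{theorem}\label{thm:iq}
Suppose Assumption \ref{a3} holds. There exists $c>0$ such that, for all small $\ve$, $\Sigma_1$ has an $(\ve,c\ve)$-model of size $O(\ve^{-n-(d+2)/3})$.

Suppose in addition that $\partial f/\partial x$ is continuous near a point $(0,x^0)$ with $x^0\in\mathrm{int}(X)$, and that
\[
\mathrm{rank}\big[B,\ \tfrac{\partial f}{\partial x}(0,x^0)B\big]=n .
\]
Then, up to constant factors, the smallest $(\ve,c\ve)$-model has size $\ve^{-n-(d+2)/3}$, and the smallest deterministic one has size $\ve^{-n-d}$.
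\end{theorem}

\textbf{Proof:} Evaluate the matrix inequality on the vector $(x-x',\pi(t,x)-\pi(t,x'))$. The term containing $\mathsf M$ is nonnegative, so Assumption \ref{a1} holds. The rank condition is Assumption \ref{a2} for the trivial flag. Theorems \ref{thm:up}--\ref{thm:det} give everything except the deterministic upper bound.

That bound comes from the usual grid. In the proof of Theorem \ref{thm:up}, use states $(p,a)$ with $a\in\tau^2\mathbb Z^d$ and cells
\[
C_q=D_q=\{x:\|x_1-p\|\le\eta,\ \|z-a\|\le\rho\}.
\]
Each $p'$ satisfying (\ref{vdef}) gives one successor, whose second component is a lattice point nearest to $\hat a$. This rounding changes squared distances by $O(\rho\tau^2)$, which the decrease $\alpha\tau\rho^2/2$ in (\ref{shrink}) absorbs for large $\Gamma$. The interface and the choice of $p'$ are unchanged, and the size is $O(\ve^{-m-2d})$. \done

\begin{remark}
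The nondeterministic model has $O(\ve^{-n-(2d+2)/3})$ transitions per step. For $d\ge3$ and small $\ve$, under the rank condition, this is less than the number of states of any deterministic model. For time-invariant $f$ and $d\ge2$, the same is true of the total number of states in Remark \ref{auto}.
\end{remark}

\section{Examples}

In this section, the exponents are evaluated for two families of systems. The comparisons are asymptotic, and the constants have not been optimized.

\subsection{Example 1}

Consider a fully actuated mechanical system
\[
\ddot\xi=\mathsf F(t,\xi,\dot\xi)+u,\qquad\xi\in\R^m,
\]
where $\mathsf F$ is continuously differentiable, $\mathsf F(t,0,0)$ is bounded, and $\mathsf F$ is globally Lipschitz in $(\xi,\dot\xi)$ uniformly in $t$. With $z=\xi$ and $x_1=\xi+\dot\xi$, one has $\dot z=-z+x_1$. Assumption \ref{a1} holds with $P=I$ and a large gain on $x_1$, and Assumption \ref{a2} holds with $s=2$ and $d=m$.

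The optimal exponent is thus $(7m+2)/3$. The optimal deterministic exponent is $3m$, which is also that of the grid in \cite{Donald93}, while a uniform grid has exponent $4m$. For six degrees of freedom, the three values are $44/3$, $18$ and $24$.

\subsection{Example 2}

Consider a chain of $n\ge2$ integrators, with $s=n$ and all $d_j=1$. The optimal exponent lies between
\[
n+\frac23+\sum_{j=2}^n\frac1{2j-1}\quad\text{and}\quad n+1+\sum_{j=2}^{n-1}\frac1{2j-1}.
\]
Both are $n+\frac12\ln n+O(1)$. Deterministic models need exponent at least $n+\sum_{j=1}^{n-1}1/j=n+\ln n+O(1)$. For $n=3$, the three values are $21/5$, $13/3$ and $9/2$.

\section{Conclusion}

This paper studied the size of sound and complete symbolic models that are accurate at all times, for systems with a constant input matrix and a quadratic control interface. A nondeterministic construction was given and shown to have optimal order for controllability index two. For controllable linear and triangular systems with $n-m\ge2$, it is polynomially smaller than every deterministic model. For such systems, $\ve^{-n}$ states per sampling instant never suffice. The exact exponent for $s\ge3$ remains open, within an interval of length $\frac13-\frac1{2s-1}$. State-dependent input matrices and models without a common period are left for future work.

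\end{document}
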